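# Understanding Adam's Well-Behaved Environments via Minimax Regret: The Optimal Rate Is Polylogarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Zhang, Kook and Dai (2024) interpret Adam as a discounted online learner. They prove dynamic regret of order $\sqrt{(1+P)T}$, for horizon $T$ and comparator path length $P$, in *well-behaved* environments. These are the environments in which Adam's normalized update is at most $M$ for every discounting factor. We determine how far this guarantee can be improved. For Adam the square-root rate is tight under every tuning, and a learner that always outputs zero attains it too. The minimax rate is exponentially smaller in $T$. For every sufficiently large fixed $M$, as $T/(1+P)\to\infty$, it equals
$$(1+P)\Big(\log\frac{T}{1+P}\Big)^{\exp(M^2/2+O(M))}.$$
The upper bound comes from an explicit learner that moves against the momentum. The lower bound spreads a random walk over time so that no discounting factor sees a large normalized sum. The square-root rate returns when $M$ reaches order $\sqrt{\log\log T}$.

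## 1 Introduction

Consider an optimizer that moves by increments, $w_{t+1}=w_t+\Delta_t$. Fix one coordinate and write $v_1,v_2,\dots$ for its stochastic gradients. For a discounting factor $\beta\in(0,1]$, let
$$m_t^\beta=\sum_{s\le t}\beta^{t-s}v_s,\qquad V_t^\beta=\sum_{s\le t}(\beta^{t-s}v_s)^2 .$$
With matched discounting factors and learning rate $\alpha>0$, Adam (Kingma and Ba, 2015) uses the increment
$$\Delta_t=-\alpha\,m_t^\beta\big/\sqrt{V_t^\beta},\tag{$\beta$-FTRL}$$
where $0/0=0$.

Cutkosky, Mehta and Orabona (2023) showed that the dynamic regret of the increments controls the progress of the optimizer. Ahn et al. (2024) recognized the rule above as discounted Follow-the-Regularized-Leader. Their Theorem 3.1 bounds its dynamic regret in terms of the largest normalized step,
$$M_\beta=\max_{t\le T}|m_t^\beta|\big/\sqrt{V_t^\beta}.$$
Their Corollary 3.5 assumes that $M_\beta\le M$ for all $\beta$, tunes $\beta$, and obtains the rate $\sqrt{PT}$.

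That rate is optimal against arbitrary bounded sequences. The assumption, however, also restricts the adversary, so the usual lower bound no longer applies. In this work we ask what the **optimal regret under the assumption** is.

### 1.1 Our Approach and Main Results

A bound on Adam's steps forces the gradients to revert to the mean at every time scale. We measure how much unpredictable variation such a sequence can still contain.

- (Section 2.) Adam has square-root regret on a single sequence with $M=1$, simultaneously for all $\alpha$ and $\beta$. Its known guarantee is also met by the learner $\Delta_t\equiv0$.
- (Section 3.) Our main result is that **the minimax regret is polylogarithmic in $T$, with exponent $e^{M^2/2+O(M)}$**. We give a learner (Theorem 3.1) and a lower bound against all learners (Theorem 3.2).
- (Section 4.) The square-root rate becomes optimal again if $M\gtrsim\sqrt{\log\log T}$, or if only the discounting factors close to one are constrained.

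## 2 Adam Is Stuck at the Square-Root Rate

### 2.1 Basics of Well-Behaved Environments

In round $t$ the learner picks $\Delta_{t-1}$ and then sees $v_t$. Its dynamic regret is
$$R_T(u_{0:T-1})=\sum_{t=1}^Tv_t(\Delta_{t-1}-u_{t-1}).$$
We normalize so that $|v_t|\le1$ and $|u_t|\le1$, and we require $\sum_t|u_t-u_{t-1}|\le P$. For gradient bound $G$ and comparator bound $U$, replace $P$ by $P/U$ and multiply the regret by $UG$. Throughout,
$$N=1+P\le T,\qquad L=T/N .$$
Logarithms are natural. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants.

For $M\ge1$, a sequence is **$M$-well-behaved** if $|m_t^\beta|\le M\sqrt{V_t^\beta}$ for all $t\le T$ and all $\beta\in(0,1]$.

Ahn et al. take $U=\alpha M$, so on these sequences Adam and the comparator have the same range. Accordingly, call a learner *proper* if $|\Delta_t|\le1$, and define
$$\mathcal R(T,N,M)=\inf_{\text{proper learners}}\ \sup_{M\text{-well-behaved }v}\ \sup_u\ R_T(u_{0:T-1}).$$
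The losses are linear, so a randomized learner can be replaced by its mean. In these units, their Corollary 3.5 gives $\mathcal R=O(M\sqrt{NT})$.

### 2.2 The Known Rate Is Tight for Adam

> **Proposition 2.1.**
>
> (i) For every sequence and every $\beta<1$, the learner $\Delta_t\equiv0$ has regret at most
> $$M_\beta\Big(\frac{N}{\sqrt{1-\beta}}+\sqrt{1-\beta}\,T\Big).$$
> (ii) There are a $1$-well-behaved sequence and a comparator on which $\beta$-FTRL has regret at least $\sqrt{NT}/120-1/2$, for all $\alpha>0$ and all $\beta\in(0,1]$.

The proof is in Appendix A. Part (i) is exactly the bound in Theorem 3.1 of Ahn et al.

Part (i) also bears on the role of discounting. Their Theorem A.1, applied with comparator zero, bounds the total loss of undiscounted FTRL by $\alpha\sqrt{2T}+2\alpha M$. Adding part (i) shows that $\beta=1$ with $\alpha=1/M$ also has regret $O(M\sqrt{NT})$. So the gap between $P\sqrt T$ and $\sqrt{PT}$ in their Corollary 3.5 is a gap between two analyses. Their separation on bounded domains (their Theorem 3.3) is unaffected, since it uses a sequence with $M$ of order $\sqrt T$.

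### 2.3 Comparison with Previous Work

Without the assumption, the optimal rate is $\Theta(\sqrt{NT})$ (Zinkevich, 2003; Zhang, Lu and Zhou, 2018). Mhaisen and Iosifidis (2025) attain it with a pruned form of FTRL. Later work on Adam as an online learner treats nonconvex rates, unequal discounting factors and curved losses (Ahn and Cutkosky, 2024; Nguyen, 2025; Xie et al., 2026). Rakhlin, Sridharan and Tewari (2011) give a general framework for constrained adversaries. To our knowledge, $\sqrt{NT}$ has remained the best known rate for well-behaved sequences, and no lower bound for this class was known.

The closest ideas come from probability. Breiman (1967) showed that a random walk stays inside a square-root boundary with polynomially small probability. Horikoshi and Takemura (2008) profit from confinement to such a boundary by contrarian betting, and Vovk (2008) gives related results for paths with too much variation. Our potential combines the method of mixtures (Robbins, 1970) with short sales of exponential capital processes. Such sales appear in game-theoretic proofs of the law of the iterated logarithm (Shafer and Vovk, 2001; Sasai, Miyabe and Takemura, 2019).

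What is new here is the effect of imposing the boundary for all discounting factors at once, on sequences that may pause for arbitrarily long.

## 3 The Minimax Regret Is Polylogarithmic

> **Theorem 3.1 (Upper bound).** For all $M\ge1$ and $L\ge8$, an explicit proper learner guarantees
> $$\mathcal R(T,N,M)\le N\,(\log L)^{Ce^{M^2/2}}.$$
> If unbounded outputs are allowed and $T\ge8$, a rescaled version has regret at most $\sqrt N\,(\log T)^{Ce^{M^2/2}}$ on all $M$-well-behaved sequences.

The exponent may look like a product of loose estimates. The next theorem shows that it is necessary, including the constant $1/2$.

> **Theorem 3.2 (Lower bound).** There is an absolute constant $M_0$ such that, whenever $M_0\le M\le\frac14\sqrt{\log\log L}$,
> $$\mathcal R(T,N,M)\ge N\,(\log L)^{e^{M^2/2-CM}}.$$
> For $N=1$, the bound also holds for learners with unbounded outputs.

Together with Proposition 2.1, these theorems give an exponential separation. For fixed $M$, Adam pays order $\sqrt L$ per unit of $N$, while the best learner pays a power of $\log L$. The full proofs are in Appendices B and C.

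### 3.1 Proof Sketch of Theorem 3.1

1. For one discounting factor, we build a potential $\Phi(m,V)$ whose increase can be collected with bounded bets. Inside the boundary $|m|\le M\sqrt V$ it grows like $V^p$, where $p\asymp e^{-M^2/2}$. The bet has the opposite sign to Adam's update.
2. From any starting time, we cover the next $L$ rounds by about $\log^2L$ windows. Each window has a discounting factor that keeps the window visible and erases everything before the starting time.
3. The average of these bets earns one unit once the sum of squared gradients reaches $Q_*=(\log L)^{O(1/p)}$. We then restart, so the total gain is *linear* in $Q=\sum_tv_t^2$. Up to logarithmic factors, the comparator gains only $N+\sqrt{NQ}$.

### 3.2 Proof Sketch of Theorem 3.2

1. The adversary plays fair signs separated by pauses of very different lengths. Each discounting factor then sees, up to negligible error, only two groups of signs: a recent suffix with weight one, and the preceding block with a common smaller weight.
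2. The squared normalized sums of the two groups share a budget of $M^2$. We choose the pauses online so that every block uses only $O(M)$ of it. The suffix can use almost all the rest.
3. A recursive procedure maintains this structure. Each stage at least quadruples the number of signs, and fails with probability at most $q=e^{-M^2/2+O(M)}$. Producing $w$ signs needs about $w^{O(q)}$ distinct pause lengths. Roughly $\log L$ lengths are available, so we can take $w=(\log L)^{\Omega(1/q)}$.
4. An entropy argument lets us repeat the construction across the whole horizon.

## 4 Implications for the Assumption

The proofs for this section are in Appendix D. First, a well-behaved sequence cannot consist of much pure noise.

> **Corollary 4.1.** Let $T\ge8$. If $v_{1:T}$ is a martingale difference sequence in $[-1,1]$ that is almost surely $M$-well-behaved, then $\mathbb E\sum_tv_t^2\le(\log T)^{Ce^{M^2/2}}$.

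Next we let $M$ grow. For fixed $\varepsilon>0$, Theorem 3.1 gives regret $NL^{o(1)}$ as long as $M\le(1-\varepsilon)\sqrt{2\log\log L}$. When $\log L\asymp\log T$, this threshold is correct up to a constant factor.

> **Theorem 4.2.** If $T\ge16$ and $M\ge C\sqrt{\log\log T}$, then $\mathcal R(T,N,M)=\Theta(\sqrt{NT})$.

Finally, the tuned bound of Ahn et al. uses the assumption at only one value of $\beta$, with $1-\beta$ of order $1/L$. Constraining only such long memories leaves the square-root rate optimal.

> **Proposition 4.3.** Let $N\ge C$ and $L\ge2$. Every proper learner has regret at least $c\sqrt{NT}$ on some sequence that satisfies $M_\beta\le C$ for all $\beta\in[1-1/L,1]$.

## 5 Conclusion and Discussion

Bounding Adam's steps for every discounting factor lowers the minimax regret from a square root of the horizon to a power of its logarithm. Adam gains nothing in its worst-case rate from this restriction. Several questions remain.

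- **The exact exponent.** We determine it up to a factor $e^{O(M)}$. Our constants are large, so the results describe asymptotic rates and not practical horizons.
- **Unbounded learners.** For these we match the upper bound at $N=1$. The optimal dependence on large $N$ is open.
- **A better condition for Adam.** Our learner needs $M$ and the gradient bound, and it moves against the momentum, so we do not propose it as an optimizer. Its success suggests that a condition explaining Adam should permit persistent gradient signal.

## A Analysis of $\beta$-FTRL (Proposition 2.1)

We drop the superscript $\beta$.

**Part (i).** Since $v_t=m_t-\beta m_{t-1}$,
$$\sum_{t=1}^Tv_tu_{t-1}=m_Tu_{T-1}+\sum_{t<T}m_t(u_{t-1}-\beta u_t).$$
Now use $|m_t|\le M_\beta/\sqrt{1-\beta}$ and $|u_{t-1}-\beta u_t|\le|u_{t-1}-u_t|+1-\beta$.

**Part (ii), Step 1: The sequence.** Let $n=4\lceil L\rceil\le8L$ and $\epsilon=1/(20\sqrt n)$. Let $\sigma_t\in\{\pm1\}$ change sign after every $n$ rounds, and set
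$$v_t=\tfrac12\big((-1)^t+\epsilon\sigma_t\big).$$

If $\beta\le0.9$, the terms $\beta^{t-s}v_s$ alternate in sign and their magnitudes increase with $s$. Hence $|m_t|\le|v_t|\le\sqrt{V_t}$. The same holds for $t=1$ and any $\beta$.

Otherwise put $\Sigma_1=\sum_{j=0}^{t-1}\beta^j$ and $\Sigma_2=\sum_{j=0}^{t-1}\beta^{2j}\ge\max(1.81,\Sigma_1/2)$. Every interval sum of $\sigma$ has magnitude at most $n$, so summation by parts gives
$$2|m_t|\le1+\epsilon\min(n,\Sigma_1)\le1+\epsilon\sqrt{2n\Sigma_2}\le0.82\sqrt{\Sigma_2}\le2\sqrt{V_t}.$$
Thus the sequence is $1$-well-behaved.

**Step 2: Adam's total loss is nonnegative.** Let $D_t=V_t-m_t^2\ge0$. Then $D_1=0$ and $D_t=\beta^2D_{t-1}-2\beta m_{t-1}v_t$. Therefore
$$\sum_{t=1}^Tv_t\Delta_{t-1}=\frac{\alpha}{2\beta}\sum_{t=2}^T\frac{D_t-\beta^2D_{t-1}}{\sqrt{V_{t-1}}}.$$
Since $V_t\ge\beta^2V_{t-1}$, each $D_t$ with $t\ge2$ has a nonnegative coefficient in this sum.

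**Step 3: The comparator.** Take $u_{t-1}=-\sigma_t$. It switches $k<N/4$ times, so its path length is $2k\le N-1$. As $n$ is even, its total loss is at most $\frac12-\frac{\epsilon T}2\le\frac12-\frac{\sqrt{NT}}{120}$. ∎

## B Analysis of the Contrarian Learner (Theorem 3.1)

**Step 1: The potential.** Set
$$\eta=\frac1{2M^2},\qquad\rho=1-\eta,\qquad K=e^{(M^2+1)/2},\qquad p=\frac1{12K},$$
and define
$$\Phi(m,V)=2p\int_0^1\Big[1-\cosh(s\eta m)\,e^{-\rho s^2\eta^2V/2}\Big]s^{-1-2p}\,ds .$$

**Lemma B.1.**

1. $\Phi(m+v,V+v^2)\le\Phi(m,V)+v\,\partial_m\Phi(m,V)$ whenever $|v|\le1$.
2. $\Phi(m,V)\le1$ whenever $V\le1$.
3. If $|m|\le M\sqrt V$, then $|\partial_m\Phi(m,V)|\le1$ and $\Phi(m,V)\ge\frac12(\eta^2V)^p-1$.

*Proof.* For $|x|\le\eta$ we have $\log(1+x)\le x-x^2/2+x^3/3\le x-\rho x^2/2$. So for $|\lambda|\le\eta$, the function $E_\lambda(m,V)=e^{\lambda m-\rho\lambda^2V/2}$ satisfies
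$$E_\lambda(m+v,V+v^2)\ge(1+\lambda v)E_\lambda(m,V).$$
Averaging over $\lambda=\pm s\eta$ and integrating gives claim 1. For claim 2, the bracket in the integral is at most $s^2/2$.

Now let $|m|\le M\sqrt V$. Since $1/\rho\le1+2\eta$, we have $E_\lambda\le e^{M^2/(2\rho)}\le K$. Hence $|\partial_m\Phi|\le2pK\eta/(1-2p)\le1$.

With $y=\eta\sqrt V$, a change of variables gives
$$\Phi\ge2p\,y^{2p}\int_0^y\big[1-\cosh(Mx)e^{-\rho x^2/2}\big]x^{-1-2p}\,dx .$$
For $x\le1$ the bracket is at least $-x^2\cosh M\ge-Kx^2$, so that range contributes at least $-K$ to the integral. If $y\le1$, this gives $\Phi\ge-1/6$, which suffices. If $y>1$, we also use
$$\int_0^\infty\cosh(Mx)e^{-\rho x^2/2}\,dx=\sqrt{\pi/(2\rho)}\;e^{M^2/(2\rho)}\le2K .$$
Then $\Phi\ge y^{2p}-1-6pKy^{2p}=\frac12y^{2p}-1$. ∎

**Step 2: The windows.** Fix a real parameter $n\in[8,T]$. Let $\Lambda=\log n$, $J=\lceil\Lambda^2\rceil$ and $d_j=n(1-1/\Lambda)^j$, so that $d_J<1$. For a starting time $a$, the windows
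$$I_j=(a+d_{j+1},\,a+d_j],\qquad0\le j<J,$$
partition the rounds in $(a,a+n]$. Define
$$\beta_j=e^{-\Lambda/d_j},\quad\omega_j(s)=\beta_j^{\,a+d_j-s},\quad m_j(t)=\sum_{s\le t}\omega_j(s)v_s,\quad V_j(t)=\sum_{s\le t}\omega_j(s)^2v_s^2 .$$
We use three facts.

- $|m_j(t)|\le M\sqrt{V_j(t)}$, because the sequence is well-behaved.
- $\omega_j(s)\le1$ for $s\le a+d_j$, and $\omega_j\ge1/e$ on $I_j$.
- $V_j(a)\le n^{-2}/(1-\beta_j^2)\le n^{-2}\big(1+d_j/(2\Lambda)\big)\le1/n$.

Write $Q(I)=\sum_{s\in I}v_s^2$ and $Q=Q((0,T])$.

**Step 3: The learner.** Let $Q_*=e^2\eta^{-2}(6J)^{1/p}$. The learner works in consecutive phases. In a phase that starts at time $a$, it plays
$$\Delta_{t-1}=-\frac1J\sum_{j:\ t\le a+d_j}\omega_j(t)\,\partial_m\Phi\big(m_j(t-1),V_j(t-1)\big).$$
By Lemma B.1 this lies in $[-1,1]$ on well-behaved sequences; on other sequences we clip it. The phase ends at the first time $b$ with $Q((a,b])\ge Q_*$, or $b=a+\lfloor n\rfloor$, or $b=T$. In the first case we call the phase *full*.

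Let $b_j=\min(b,\lfloor a+d_j\rfloor)$, so that $V_j(b_j)\ge e^{-2}Q(I_j\cap(a,b])$. Telescope claim 1, then apply claims 2 and 3 and the subadditivity of $x\mapsto x^p$:
$$-\sum_{t=a+1}^bv_t\Delta_{t-1}\ge\frac1J\sum_j\Big[\tfrac12\big(\eta^2V_j(b_j)\big)^p-2\Big]\ge\frac{\big(\eta^2e^{-2}Q((a,b])\big)^p}{2J}-2 .$$
So a full phase gains at least $1$, and any other phase loses at most $2$. At most $3T/n$ phases are not full, and every phase has $Q((a,b])\le2Q_*$. Hence
$$\sum_{t=1}^Tv_t\Delta_{t-1}\le\frac{9T}n-\frac Q{2Q_*}.\tag{B.1}$$

**Step 4: The comparator.** Take any $a<b\le a+n$ and use the windows that start at $a$. On $I_j$ we have $v_s=(m_j(s)-m_j(s-1))/\omega_j(s)$, where $1/\omega_j$ is positive, decreasing and at most $e$. Summation by parts bounds the sum of $v_s$ over $I_j\cap(a,b]$ by $2e\max_{a\le s\le b_j}|m_j(s)|$ in magnitude. Therefore
$$\Big|\sum_{s=a+1}^bv_s\Big|\le6JM\sqrt{1/n+Q((a,b])}.$$

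Split the horizon greedily into $k\le P+3T/n$ intervals, each of length at most $n$ and with internal comparator path length at most $1$. Summation by parts on each interval, followed by Cauchy–Schwarz, gives
$$\Big|\sum_{t=1}^Tv_tu_{t-1}\Big|\le12JM\sqrt{k\,(k/n+Q)}.\tag{B.2}$$

**Step 5: Tuning.** Take $n=L$, so that $k\le4N$. By (B.1) and (B.2),
$$R_T\le57JMN+24JM\sqrt{NQ}-\frac Q{2Q_*}\le345\,J^2M^2Q_*N .$$
Since $6J\le\Lambda^6$ and $1/p\le20e^{M^2/2}$, this proves the first claim.

For the second claim, take $n=T$, so that $k\le3N\le3T$, and multiply the outputs by $\sqrt N$. Then
$$R_T\le\sqrt N\Big(45JM+21JM\sqrt Q-\frac Q{2Q_*}\Big)\le345\,J^2M^2Q_*\sqrt N .\qquad∎$$

## C Proof of the Lower Bound (Theorem 3.2)

For signs $\xi_1,\xi_2,\dots$, write $S_t=\sum_{i\le t}\xi_i$. For an interval $I$, write $z(I)=|\sum_{i\in I}\xi_i|/\sqrt{|I|}$.

We use three standard inequalities. For independent fair signs, Hoeffding's maximal inequality gives $\Pr(\max_{t\le n}|S_t|\ge x)\le2e^{-x^2/(2n)}$, and Khintchine's inequality gives $\mathbb E|S_n|\ge\sqrt{n/2}$. For a martingale $Y$, Kolmogorov's inequality gives $\Pr(\sup_j|Y_j|\ge x)\le\sup_j\mathbb EY_j^2/x^2$.

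Throughout, $M\ge M_0$ with $M_0$ sufficiently large. Set
$$r=\lceil M\rceil,\qquad\zeta=8\sqrt M,\qquad\mu=M-1000,$$
$$M'=\sqrt{\mu^2+(\zeta+1)^2},\qquad M''=\sqrt{(M'+1)^2+9\zeta^2}+1 .$$
Three applications of $\sqrt{x^2+y}\le x+y/M$, valid for $x\ge M/2$, give
$$\sqrt{M''^2+4\zeta^2}+2\le\mu+917\le M.\tag{C.1}$$

### C.1 From Partitions to Pauses

A *bracketing* is a sequence of partitions $\Pi_i$ of $\{1,\dots,i\}$ into intervals, called blocks. The partition $\Pi_i$ arises from $\Pi_{i-1}$ by appending $\{i\}$ and merging it with zero or more of the last blocks.

Write $A_i=(\pi(i),i]$ for the last block of $\Pi_i$, so that $\Pi_i=\Pi_{\pi(i)}\cup\{A_i\}$. The *cuts* of $\Pi_i$ are $0$ and the right endpoints of its blocks. Define
$$h(i)=|\Pi_i|,\qquad\nu(i)=\#\{j\le i:\pi(j)=\pi(i)\}.$$

Call $\Pi_i$ *admissible* if every block has $z\le3\zeta$ and every cut $c<i$ has $z((c,i])\le M'$.

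**Lemma C.1.** Let $W\ge M$ and $H$ be integers, let $n\le W$, and put $D=W^{4H^2+1}$. Suppose that for all $i<n$, the partition $\Pi_i$ is admissible and $h(i),\nu(i)\le H$. Then there are times $1=t_1<\dots<t_n\le D$, with $t_i$ determined by $\Pi_1,\dots,\Pi_{i-1}$, such that the sequence with $v_{t_i}=\xi_i$ and zeros elsewhere is $M''$-well-behaved.

*Proof.* Define the rank $\mathrm{rk}(i)=(H-h(i))H+\nu(i)\in[1,H^2]$, and set $\mathrm{rk}(0)=\infty$. Let the gap after sign $i$ be
$$t_{i+1}-t_i=W^{4\,\mathrm{rk}(i)}.$$
Then $t_n\le D$. The ranks have two properties.

(a) *We have $\mathrm{rk}(\pi(i))>\mathrm{rk}(i)$, and $\mathrm{rk}(j)<\mathrm{rk}(i)$ for $\pi(i)<j<i$.* The first part follows from $h(\pi(i))=h(i)-1$. For the second, $\pi(i)$ is a cut of $\Pi_j$, so $h(j)\ge h(i)$. Equality forces $\pi(j)=\pi(i)$, and then $\nu(j)<\nu(i)$.

(b) *If $\mathrm{rk}(j)<\mathrm{rk}(c)$ for all $c<j<i$, then $c$ is a cut of $\Pi_{i-1}$.* Otherwise $\pi(j)<c<j$ for some $j<i$, which contradicts (a).

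Fix $\beta=e^{-\gamma}$. A zero leaves the normalized sum unchanged, so it suffices to consider a time $t_i$. The weights are $\omega_j=\beta^{t_i-t_j}$ for $j\le i$. Call a gap $g$ *short* if $\gamma g\le W^{-3}$ and *long* if $\gamma g>W$.

Let $c<i$ be the last index whose gap is not short, or $c=0$ if there is none. By (b), $c$ is a cut of $\Pi_{i-1}$. So $B=(c,i]$ has $z(B)\le M'+1$.

If $c=0$ or the gap after $c$ is long, put $\bar\omega=\mathbf 1_B$. Otherwise (a) shows that all gaps inside $A_c$ are short, and that the gap before $A_c$, if there is one, is long. In that case put $\bar\omega=\mathbf 1_B+\beta^{t_{c+1}-t_c}\mathbf 1_{A_c}$.

In both cases $|\omega_j-\bar\omega_j|\le W^{-2}$ for every $j$, so $\|\omega-\bar\omega\|_1\le1/W$. Cauchy–Schwarz over the two groups gives $|\langle\bar\omega,\xi\rangle|\le(M''-1)\|\bar\omega\|_2$. Since $\|\omega\|_2\ge1$,
$$|\langle\omega,\xi\rangle|\le(M''-1)\|\omega\|_2+M''/W\le M''\|\omega\|_2 .\qquad∎$$

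### C.2 Bracketing a Random Walk

We define a deterministic recursive procedure, called a *run*. It reads signs one at a time and maintains a bracketing, and it may *die*. Indices are counted from the start of the run.

At certain lengths, called *checkpoints*, the partition is a single block with $z\le\zeta$. The first checkpoint is $1$, and all checkpoints are powers of $4$. A run with *target* $b$ *succeeds*, and stops, when it reaches a checkpoint of length at least $b$. It *fails* if it dies first.

From a checkpoint $n$, the run performs a *stage*. Put $b=\max(1,n/16^r)$. The run launches sub-runs with target $b$, one after another, on the incoming signs. Its partition consists of its *own blocks*, initially just $(0,n]$, followed by the partition of the current sub-run. After passing sign $t$ to the sub-run, it does the following.

1. If $t\in\{4n,\dots,4^rn\}$ and $z((0,t])\le\zeta$, it abandons the sub-run and merges everything. The stage ends, and $t$ is the next checkpoint.
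2. Otherwise, if the sub-run has just succeeded or failed, it applies the first applicable rule below and launches a new sub-run.
   - If $z((0,t])\le2\zeta$, merge everything into one own block.
   - If the sub-run succeeded, make its signs a new own block.
   - If the sub-run failed, *absorb* its signs into the last own block.
3. It dies if the resulting partition is not admissible, or if $t=4^rn$ and $t$ is not a checkpoint.

The recursion is well founded, because the sub-runs perform stages only from checkpoints below $b\le n$. Every own block has length at least $b$. The procedure is unchanged if all signs are negated.

**Lemma C.2.** There is $q=e^{-M^2/2+CM}\le1/8$ with the following property. On fair signs, conditionally on any history that ends at a checkpoint, the run dies during the next stage with probability at most $q$.

*Proof.* We use induction on the checkpoint $n$. There are three ways to die.

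**Case 1: No new checkpoint.** Let $Z_i=S_{4^in}/\sqrt{4^in}$ and $Y_i=Z_i-Z_{i-1}/2$. The $Y_i$ are independent and $1$-sub-Gaussian. If $|Z_0|\le\zeta<|Z_i|$ for all $1\le i\le r$, then
$$\sum_{i=1}^r|Y_i|\ge\tfrac12\sum_{i=1}^r|Z_i|\ge r\zeta/2 .$$
A union bound over the signs of the $Y_i$ gives probability at most $2^re^{-r\zeta^2/8}\le e^{-M^2}$.

**Case 2: A cut $c$ has $z((c,t])>M'$.** A living sub-run has an admissible partition. So $c$ is the left end of an own block, and either $c=0$, or $c\ge n$ and $t-c\ge b$. Consider the event
$$\mathcal F:\qquad|S_t-S_c|\le\mu\sqrt{\max(t-c,b)}\quad\text{for all }n\le c<t\le4^rn .$$
It rules out $c\ge n$. It also rules out $c=0$. Indeed, either $b=1$ or $\mu\sqrt b\le\sqrt n$, so on $\mathcal F$,
$$|S_t|\le(\zeta+1)\sqrt n+\mu\sqrt{t-n}\le M'\sqrt t .$$

To bound $\Pr(\mathcal F^c)$, take a grid that starts at $n$ with spacing $\lceil b/M^4\rceil$. It has $e^{O(M)}$ points in the range. By Hoeffding's inequality, except with probability $e^{O(M)}\big(e^{-(\mu-3)^2/2}+e^{-M^4/2}\big)$, both of the following hold:

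- $|S_{t'}-S_{c'}|\le(\mu-3)\sqrt{t'-c'}$ for all grid points $c'<t'$;
- rounding any time down to the grid changes $S$ by at most $\sqrt b$.

After rounding, $t'-c'\le(1+M^{-4})\max(t-c,b)$, so these two statements imply $\mathcal F$. Hence $\Pr(\mathcal F^c)\le e^{-M^2/2+O(M)}$.

Neither case so far used the induction hypothesis. We fix the constant in $q$ so that together they have probability at most $q/2$.

**Case 3: A block has $z>3\zeta$.** This can happen only when an own block absorbs a failed sub-run. Runs with target $1$ never fail, so assume $b=n/16^r>1$.

Extend the sequence of sub-runs indefinitely, ignoring the end of the stage. The sub-runs are then i.i.d. Let $X$ be the sum of the signs in one of them. Its partition is admissible until its last step, so
$$|X|\le M\sqrt{\text{length}}\le M2^r\sqrt b\le\sqrt n .$$

*A streak of failures rarely has a large sum.* Let $p_*$ be the success probability of a sub-run. For $m<b$, let $p_m$ be the probability that it has a checkpoint at $m$. By induction,
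$$p_*\ge p_m(1-q)^{\log_4(b/m)}\ge p_m\sqrt{m/b}.$$
Also by induction, the sub-run dies in the stage from $m$ with probability at most $qp_m$, and in that case $X^2\le M^24^rm$. Summing over $m=b/4,b/16,\dots,1$ gives
$$\frac{\mathbb E[X^2;\text{fail}]}{p_*}\le qM^24^r\sum_m\sqrt{mb}\le qM^24^rb .$$

A *streak* is the sequence of failures before the next success. By sign symmetry $\mathbb E[X;\text{fail}]=0$, so the partial sums of the $X$'s along a streak form a martingale. Its second moment is at most $\mathbb E[X^2;\text{fail}]/p_*$. Kolmogorov's inequality gives
$$\Pr\big(\text{some partial sum of a given streak has magnitude}\ge\sqrt b\big)\le qM^24^r.\tag{C.2}$$

*Such a streak is fatal only after an unlikely history.* Suppose Case 3 occurs. The offending block was created at some launch time $s$, by the checkpoint, a total merge or a success. At that time it had length at least $b$ and $z\le2\zeta$. Since then it has absorbed consecutive failures whose total sum has magnitude greater than $\zeta\sqrt b\ge2\sqrt b$.

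The first of these failures ended at a time $t$ with $|S_t|>2\zeta\sqrt t$, since it was absorbed. Hence $|S_s|>(2\zeta-1)\sqrt s$.

Let $\sigma$ be the first launch time in $[n,4^rn]$ with $|S_\sigma|>(2\zeta-1)\sqrt\sigma$. It is a stopping time, and in Case 3 we have $\sigma\le s$. It satisfies $|S_\sigma-S_n|>(\zeta-1)\sqrt\sigma$. Applying Hoeffding's inequality for each range $(4^{i-1}n,4^in]$,
$$\Pr(\sigma\text{ exists})\le2r\,e^{-(\zeta-1)^2/8}.$$

The sub-runs launched from $\sigma$ onward are independent of the past. At most $4^rn/b=64^r$ of them succeed within the stage. So the absorbed failures lie in one of the first $64^r+1$ streaks after $\sigma$, and that streak has a partial sum of magnitude at least $\sqrt b$. By (C.2), Case 3 has probability at most
$$2r\,e^{-(\zeta-1)^2/8}\,(64^r+1)\,M^24^r\,q\le q/2 .$$
The last inequality holds for large $M$, because $(\zeta-1)^2/8\ge8M-2\sqrt M$ and $\log256<6$. This closes the induction. ∎

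**Lemma C.3.** Let $w\ge e^{M^2}$ be a power of $4$, and let $W=4^rw$. There is an integer $H\le e^{O(M)}w^q(\log w)^3$ such that, with probability at least $\frac12w^{-q}$, a run with target $w$ succeeds and has $h,\nu\le H$ throughout. The run always reads at most $W$ signs.

*Proof.* The length bound holds because the last stage starts below $w$. By Lemma C.2, a run whose target is a power of $4$ not exceeding $w$ succeeds with probability at least $(1-q)^{\log_4w}\ge w^{-q}$.

Let $\ell=\lceil4w^q\log W\rceil$. For a fixed starting position and target, $\ell$ consecutive runs all fail with probability at most $W^{-4}$. There are at most $W^2$ such pairs. So, except with probability $W^{-2}\le\frac12w^{-q}$, no stage at any depth of the recursion contains $\ell$ consecutive failures. Assume this.

Let $g=1+\log_4w$. Targets shrink by a factor of at least $4$ with each level of recursion, so at most $g$ runs read any given sign. Each has at most $64^r+1$ own blocks at a time. Hence $h\le g(64^r+1)$.

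Each run has fewer than $g$ stages and launches at most $(64^r+1)\ell$ sub-runs per stage. It therefore forms or enlarges an own block at most $g(64^r+1)\ell$ times. Every block $A_j$ with $\pi(j)=c$ arises in this way in a run that reads sign $c+1$. Hence $\nu\le g^2(64^r+1)\ell$, and we take this number as $H$. ∎

### C.3 From Random Signs to Regret

**Lemma C.4.** Let $\xi$ be uniform on a set $\mathcal G\subseteq\{\pm1\}^n$ with $|\mathcal G|\ge2^ne^{-\kappa}$, where $\kappa>0$. Let $x_i\in[-1,1]$ be a function of $\xi_1,\dots,\xi_{i-1}$. Then $\mathbb E\sum_ix_i\xi_i\ge-\sqrt{2n\kappa}$. Moreover, for every integer $k$ with $128\kappa\le k\le n$, the expected regret against the best comparator with $k$ constant pieces is at least $\frac14\sqrt{kn}$.

*Proof.* Suppose that under fair signs, $\mathbb Ee^{\lambda X}\le e^{\lambda^2n/2}$ for all $\lambda$. Jensen's inequality gives $\lambda\,\mathbb E[X\mid\mathcal G]\le\kappa+\lambda^2n/2$, so $|\mathbb E[X\mid\mathcal G]|\le\sqrt{2n\kappa}$. This applies to $X=\sum_ix_i\xi_i$.

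Split the indices into $k$ intervals of length at least $n/(2k)$, and let $f$ be the sum of the magnitudes of their sums. A comparator with $k$ pieces achieves loss $-f$. Under fair signs, $\mathbb Ef\ge\frac12\sqrt{kn}$ by Khintchine's inequality.

One sign changes $f$ by at most $2$, so the bounded-differences inequality gives the same exponential moment bound for $X=f-\mathbb Ef$. The expected regret is therefore at least $\frac12\sqrt{kn}-2\sqrt{2n\kappa}\ge\frac14\sqrt{kn}$. ∎

**Step 1: Parameters.** Let $w$ be the largest power of $4$ that is at most $(\log L)^{1/(4q)}$. Since $\log\log L\ge16M^2$, we have $w\ge e^{M^2}$. Take $W$ and $H$ from Lemma C.3, and $D$ from Lemma C.1.

We have $w^{2q}\le(\log L)^{1/2}$ and $\log w\le e^{M^2/2}\log\log L\le(\log L)^{1/32}\log\log L$. Hence, for large $M_0$,
$$\log(DW^4)\le e^{O(M)}w^{2q}(\log w)^7\le\log L .$$

Put $k=\lceil384\log W\rceil\le w$. We show that $\mathcal R\ge Nw^{1/4}$. This proves the theorem, because $w^{1/4}\ge(\log L)^{1/(32q)}$.

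**Step 2: The case $N<2k$.** Feed fair signs to a run with target $w$. Stop at the first index $\tau\le W$ at which it dies, succeeds, or has $\max(h,\nu)>H$. Schedule $\xi_1,\dots,\xi_\tau$ by Lemma C.1.

The resulting sequence is always $M$-well-behaved. Whether and when a sign is played depends only on earlier signs. So every learner, bounded or not, has expected loss zero.

The best constant comparator has loss $-|S_\tau|$, and $|S_\tau|\le M\sqrt W$. By Lemma C.3,
$$\mathbb E|S_\tau|\ge\frac{\mathbb ES_\tau^2}{M\sqrt W}=\frac{\mathbb E\tau}{M\sqrt W}\ge\frac{w^{1/2-q}}{2M2^r}\ge2k\,w^{1/4}\ge Nw^{1/4}.$$

**Step 3: The case $N\ge2k$.** Sort the good outcomes of Lemma C.3 by their length $n$ and their sum $s$. There are at most $3W^2$ classes. So some class $\mathcal G\subseteq\{\pm1\}^n$ has $|\mathcal G|\ge2^nW^{-3}$. It has $w\le n\le W$ and $|s|\le\zeta\sqrt n$.

Use $E=\lfloor N/(2k)\rfloor$ epochs of $DW^4\le L$ rounds each, followed by zeros. In epoch $j$, draw $\xi$ uniformly from $\mathcal G$, independently of the other epochs. Play $(-1)^j\xi$ in the first $D$ rounds of the epoch, at the times given by Lemma C.1.

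*The sequence is well-behaved.* Fix $\beta=e^{-\gamma}$ and a time with a nonzero loss. Split the discounted sums into the current epoch and the earlier epochs, as $m=m_{\rm cur}+m_{\rm old}$ and $V=V_{\rm cur}+V_{\rm old}$. Lemma C.1 gives $|m_{\rm cur}|\le M''\sqrt{V_{\rm cur}}$. We claim that
$$|m_{\rm old}|\le2\zeta\sqrt{V_{\rm old}}+2.\tag{C.3}$$

If $\gamma D>1/W$, then $|m_{\rm old}|\le W\sum_{j\ge1}e^{-jW^3/2}\le1$.

Otherwise, let $\theta_j$ be the weight of round $D$ of an earlier epoch $j$, and let $\theta$ be the largest of these weights. Replacing all weights in each epoch $j$ by $\theta_j$ changes $m_{\rm old}$ by at most
$$W\gamma D\sum_j\theta_j\le W\gamma D+W^{-3}\le2 .$$
After the replacement, the sum is $s\sum_j(-1)^j\theta_j$. The $\theta_j$ are nondecreasing, so its magnitude is at most $\zeta\theta\sqrt n$. Also $V_{\rm old}\ge n\theta^2/4$. This proves (C.3).

Since $V\ge1$, Cauchy–Schwarz and (C.1) now give $|m|\le M\sqrt V$.

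*The regret is large.* Conditionally on earlier epochs, the learner's move against the $i$-th sign of an epoch depends only on the preceding signs of that epoch. Apply Lemma C.4 with $\kappa=3\log W$ in each epoch. The combined comparator has path length at most $2(Ek-1)\le P$. The expected regret is at least
$$\frac E4\sqrt{kn}\ge\frac N{16}\sqrt{w/k}\ge Nw^{1/4}.\qquad∎$$

## D Details on the Implications

### D.1 Proof of Corollary 4.1

Take expectations in (B.1) with $n=T$. The left side has mean zero, so $\mathbb EQ\le18Q_*$. ∎

### D.2 Proof of Theorem 4.2

Projected online gradient descent gives the upper bound $O(\sqrt{NT})$ for all bounded sequences (Zinkevich, 2003). We prove the lower bound.

**Step 1: The adversary.** Before round $t$, let
$$m(\gamma)=\sum_{s<t}e^{-\gamma(t-s)}v_s,\qquad V(\gamma)=\sum_{s<t}e^{-2\gamma(t-s)}v_s^2 .$$
Play a fair sign if $|m(\gamma)|\le(M-1)\sqrt{1+V(\gamma)}$ for all $\gamma\ge0$, and play zero otherwise. This sequence is always $M$-well-behaved.

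**Step 2: Each round is nonzero with probability at least $1/2$.** Fix deterministic weights $|c_s|\le1$ for $s<t$. For every $\lambda$, the quantity $\exp\big(\lambda\sum c_sv_s-\frac{\lambda^2}2\sum c_s^2v_s^2\big)$ has mean at most one. Splitting $1+\sum c_s^2v_s^2$ into dyadic ranges gives
$$\Pr\Big(\big|\textstyle\sum c_sv_s\big|>x\sqrt{1+\sum c_s^2v_s^2}\Big)\le2(1+\log_2T)\,e^{-x^2/4}.\tag{D.1}$$

For $\gamma\ge1$ we have $|m(\gamma)|\le1$. Cover $[0,1]$ by $O(\log^2T)$ cells $[\gamma_0,\gamma_0+\delta]$. The first cell is $[0,1/T]$, and the others have $\delta=\gamma_0/\log T$. In each cell, the lags $j=t-s>1/\delta$ contribute at most $1$ to $|m(\gamma)|$.

For the remaining lags, write $\gamma=\gamma_0+\delta-y\delta$ with $y\in[0,1]$, and expand
$$e^{-\gamma j}=\sum_{i\ge0}\frac{y^i}{i!}\,e^{-(\gamma_0+\delta)j}(\delta j)^i .$$
The weights $e^{-(\gamma_0+\delta)j}(\delta j)^i$ do not depend on $y$, and they are at most $e^{-\gamma j}$. Apply (D.1) to them with threshold $(i+1)x$, and take a union bound over $i$ and the cells.

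For $x$ a large constant multiple of $\sqrt{\log\log T}$, with probability at least $1/2$ we get
$$|m(\gamma)|\le(2ex+1)\sqrt{1+V(\gamma)}\quad\text{for all }\gamma\ge0 .$$
This suffices once $M\ge2ex+2$.

**Step 3: The regret.** Every learner has expected loss zero. Split the horizon into $k=\lfloor(N+1)/2\rfloor\ge N/3$ intervals of length at least $T/(2k)$. The sum $S$ over an interval of length $n$ satisfies $\mathbb ES^2\ge n/2$ and $\mathbb ES^4\le3n^2$. By Hölder's inequality, $\mathbb E|S|\ge\sqrt{n/24}$.

The comparator that takes the best sign on each interval has path length at most $2(k-1)\le P$. The expected regret against it is $\Omega(\sqrt{NT})$. ∎

### D.3 Proof of Proposition 4.3

Let $n\in[256L,512L)$ be a power of $2$. Use segments of lengths $1,2,4,\dots,n/2$, then $E=\lfloor T/n\rfloor-1$ segments of length $n$, then zeros.

Draw a segment of length $l$ uniformly among the sign strings with two properties: all prefix sums have magnitude at most $2\sqrt l$, and the total has nonpositive product with the sum of all earlier losses. By Kolmogorov's inequality and symmetry, at least a fraction $3/8>1/e$ of all strings qualify.

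By induction, the running sum has magnitude at most $2\sqrt l$ at the end of each segment of length $l$. So it is at most $4\sqrt{\min(t,n)}$ at every time $t$, and summation by parts gives $|m_t^\beta|\le8\sqrt{\min(t,n)}$. Before the final zeros, $V_t^\beta\ge\min(t,L)/16$ for all $\beta\ge1-1/L$. Hence $M_\beta=O(1)$ for these $\beta$.

Use the comparator $0$ on the short segments. On each long segment, use the comparator from Lemma C.4 with $\kappa=1$ and $k=128$. The path length is at most $256E\le P$. By both parts of Lemma C.4, the expected regret is at least
$$\frac E4\sqrt{128n}-\sum_{i\ge1}\sqrt{2n\,2^{-i}}\ge(2E-4)\sqrt n .$$
Since $E\ge N/512-2$, this is $\Omega(\sqrt{NT})$ once $N$ exceeds an absolute constant. ∎
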